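# Removing the union bound from a-contrario sub-pixel change detection: two-sided false alarm estimates under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** The change detector of Robin, Moisan and Le Hégarat-Mascle looks for a subdomain on which a linear mixture of $L$ labels fits a coarse image of $n$ pixels too well to be explained by Gaussian white noise. Its number of false alarms (NFA) is a union bound over subdomains. We estimate the false alarm probability itself. For every mixture matrix, every size $k<n$ and every normalized mean square residual $\gamma\le1$, we give an explicit bound on the probability that some subdomain of size $k$ reaches this residual. The bound holds for every mean image. For a null mean, it exceeds the true probability by a factor of at most $Ck(144/\gamma)^{L/2}$, with $C$ universal. When $k/n$ and $\gamma$ are fixed in $(0,1)$ and $L=o(n)$, it has the exact exponential rate, whereas the union bound is exponentially too large. The resulting NFA counts one test per subdomain size and never exceeds the original one. In a model with known naive variance, arbitrary changed values and $L=o(n)$, some subdomain becomes meaningful with high probability as soon as the proportion of unchanged pixels exceeds $1/\sqrt{1+c^2}$, where $c$ is the contrast. Below this proportion, no test works for all changed values.

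**Index Terms—** change detection, a-contrario modeling, least trimmed squares, large deviations, mixture model

## I. INTRODUCTION

Land cover can be monitored by comparing frequent coarse resolution images with an older high resolution classification. Where nothing has changed, each coarse pixel is close to a known linear mixture of unknown class means. Finding the unchanged area is thus a regression problem in which most observations may be outliers. One has to decide whether the best fitting subdomain is better than what chance would produce.

Robin, Moisan and Le Hégarat-Mascle [1] take this decision in the a-contrario framework [2], whose basic notion is the following [3].

*Definition 1.1 (Number of false alarms):* A function $N(i,x)$ is an NFA for a finite family of random variables $(X_i)$ if, for every $\varepsilon>0$, the expected number of indices $i$ with $N(i,X_i)\le\varepsilon$ is at most $\varepsilon$.

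The main theorem of [1] computes an NFA whose tests are all the subdomains of the image. The probability that at least one subdomain is wrongly detected is regarded there as out of reach, because the tests are dependent [1, Sec. III-A]. Yet the detector returns a single subdomain, so this probability is what its user needs.

The same difficulty appears throughout robust estimation. The a-contrario versions [4], [5] of RANSAC [6] also use a union bound over inlier sets. MINPRAN [7] avoids it for models fitted to minimal samples. Other approaches use a likelihood ratio test [8] or a marginal likelihood score [9], or test the flagged outliers one at a time [10]. In statistics, the best residual over subdomains of a given size is the least trimmed squares objective [11]. Asymptotic results are available for the associated estimator [12], and large deviations for trimmed sums without a regression design [13]. Recent work on regression with few accurate samples concerns estimation under random designs [14]. To our knowledge, none of these works determines the lower tail of the least trimmed squares objective for an arbitrary fixed design.

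We do so for Gaussian white noise, with three results.

1) The false alarm probability is determined, for every design, up to the factor $Ck(144/\gamma)^{L/2}$ (Theorem 3.1). The power of $\gamma$ cannot be improved (Proposition 3.2).
2) For $L=o(n)$, the detectability condition of [1, Prop. 4.4] is replaced by a strictly weaker one, which is optimal among criteria based on the size and residual of a subdomain (Proposition 4.1).
3) In a random model with known naive variance, arbitrary changed values and $L=o(n)$, the new NFA reaches the detection threshold that limits all tests (Proposition 4.2).

Section II fixes the notation. Section III states the main theorem and defines the new criterion, whose performances are studied in Section IV. Section V deals with computation and time series, and Section VI concludes. The longer proofs are in the appendices.

## II. RESIDUAL ERROR

Let $\mathcal D$ be the coarse image domain, $n=|\mathcal D|$, and let $L\ge1$ be the number of labels. Each pixel $y$ has a vector $a_y\in\mathbb R^L$ of label proportions, and $A$ is the matrix with rows $a_y^T$. Unless otherwise stated, $A$ may be any real $n\times L$ matrix, of any rank. The residual error of an image $v$ on $D\subset\mathcal D$ is defined by

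$$\delta(v_D)^2=\min_{\mu\in\mathbb R^L}\sum_{y\in D}\big(v(y)-a_y^T\mu\big)^2 .$$

Under the naive model $H_0(m)$, the image is $V\sim\mathcal N(m,\sigma^2I_n)$, where $m\in\mathbb R^n$ is arbitrary and $\sigma>0$ is given. We write $\mathbb P_m$ and $\mathbb E_m$ for probability and expectation under this model. We study

$$T_k=\sigma^{-2}\min_{|D|=k}\delta(V_D)^2,\qquad 1\le k\le n .$$

Throughout, $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$. We denote by $S_k$ the sum of the $k$ smallest among $n$ independent copies of $Z^2$. Choosing $\mu=0$ shows that $\mathbb P(S_k\le t)\le\mathbb P_0(T_k\le t)$.

For a fixed $D$, the variable $\delta(V_D)^2/\sigma^2$ is noncentral chi-square with at least $|D|-L$ degrees of freedom. Hence, with the convention $\chi_0^2=0$,

$$\mathbb P_m(T_k\le t)\le U(k,t):=\binom nk\,\mathbb P\big(\chi^2_{(k-L)_+}\le t\big). \tag{1}$$

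The criterion of [1, Theorem 3.1 and Corollary 3.2] is

$$NFA(D)=n\,U\big(|D|,\delta(v_D)^2/\sigma^2\big).$$

## III. A-CONTRARIO DETECTION MODEL

### A. Definition of the coherence measure

For $\lambda,b>0$, put

$$\kappa=\lambda b^2,\qquad \Lambda=\frac{\lambda}{1-e^{-\kappa}},\qquad h(z)=e^{\lambda(b^2-z^2)_+},$$

and define

$$M(\lambda,b)=\mathbb E\,h(Z)=2\Phi(-b)+\frac{e^{\kappa}\big(2\Phi(b\sqrt{1+2\lambda})-1\big)}{\sqrt{1+2\lambda}},$$

$$K(\lambda,b)=\exp\big(\tfrac43e^{-\kappa/8}\big)\sqrt{(1+5e^{-\kappa/2})(1+2\Lambda)} .$$

Since $\Lambda\le\lambda+b^{-2}$ and $6e^{8/3}<86.4$, we have

$$K^2\le 86.4\,(1+2\lambda+2b^{-2}). \tag{2}$$

The key step is an inequality that handles all subdomains at once.

*Proposition 3.1:* For all $A$, $m$ and $\lambda,b>0$,

$$\mathbb E_m\Big[\max_{D\subset\mathcal D}\exp\big\{\lambda\big(b^2|D|-\delta(V_D)^2/\sigma^2\big)\big\}\Big]\le K(\lambda,b)^L\,M(\lambda,b)^n . \tag{3}$$

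The proof is given in Appendix A. When $m=0$, the left side is at least $M^n$, as the choice $\mu=0$ shows. Fitting the label means therefore costs at most a factor $K$ per label, whatever the image size and the design.

Now set

$$F(k,t)=\min\Big\{1,\ U(k,t),\ \inf_{\lambda,b>0}K(\lambda,b)^L\,M(\lambda,b)^n\,e^{\lambda(t-kb^2)}\Big\}. \tag{4}$$

**Theorem 3.1:** For all $A$, $m$, $1\le k\le n$ and $t\ge0$,

$$\mathbb P_m(T_k\le t)\le F(k,t). \tag{5}$$

Moreover, there is a universal constant $C$ such that, for all $A$, $1\le k<n$ and $t=\gamma k$ with $0<\gamma\le1$,

$$\mathbb P(S_k\le t)\ \le\ \mathbb P_0(T_k\le t)\ \le\ F(k,t)\ \le\ Ck\Big(\frac{144}{\gamma}\Big)^{L/2}\mathbb P(S_k\le t). \tag{6}$$

*Proof —* Inequality (5) follows from (1), (3) and Markov's inequality. The first inequality of (6) was noted in Section II. The last one is proved in Appendix B. □

The new coherence measure of a nonempty subdomain is

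$$NFA^*(D)=n\,F\big(|D|,\delta(v_D)^2/\sigma^2\big).$$

It does not involve the constant $C$. We call $D$ $\varepsilon$-meaningful if $NFA^*(D)\le\varepsilon$.

*Corollary 3.1:* For every $A$, the following hold.

1) $NFA^*(D)\le NFA(D)$ for every image and every subdomain.
2) Under every $H_0(m)$, the function $nF$ is an NFA for $(T_k)_{1\le k\le n}$. In particular, an $\varepsilon$-meaningful subdomain exists with probability at most $\varepsilon$.
3) Let $N(k,t)\ge0$ be any function, nondecreasing in $t$, such that $\mathbb P_0(\exists k,\ N(k,T_k)\le\varepsilon)\le\varepsilon$ for all $\varepsilon>0$. Then, in the range of (6),
$$nF(k,t)\le Cnk\,(144/\gamma)^{L/2}\,N(k,t).$$

*Proof —* The first point is immediate. By (5), $F(k,\cdot)$ dominates the distribution function of $T_k$, so that $\mathbb P_m(nF(k,T_k)\le\varepsilon)\le\varepsilon/n$. Summing over $k$ and using the monotonicity of $F$ in $t$ gives the second point.

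For the third, take any $\varepsilon>N(k,t)$. The event $T_k\le t$ implies $N(k,T_k)\le\varepsilon$, so $\mathbb P_0(T_k\le t)\le\varepsilon$. Hence $\mathbb P_0(T_k\le t)\le N(k,t)$, and (6) applies. □

### B. Discussion on the parameters

The factor $\gamma^{-L/2}$ in (6) is necessary.

*Proposition 3.2:* Fix $L<k\le n$ and a matrix $A$ in which any $L$ rows are linearly independent. Then

$$\lim_{\gamma\to0}\ \gamma^{L/2}\,\frac{\mathbb P_0(T_k\le\gamma k)}{\mathbb P(S_k\le\gamma k)}\ \ge\ e^{-L/2}.$$

*Proof —* For $|D|=k$, let $E_D$ be the space of vectors supported in $D$ and orthogonal to the columns of $A$. It has dimension $k-L$, and $\delta(V_D)$ is the norm of the projection of $V$ on it. Each row indexed by $D$ is a combination of the other such rows, so no coordinate in $D$ vanishes identically on $E_D$. The spaces $E_D$ are therefore distinct.

It follows that two given subdomains both have squared residual at most $\sigma^2t$ with probability $O(t^{(k-L+1)/2})$. The Bonferroni inequalities give $\mathbb P_0(T_k\le t)\sim U(k,t)$ as $t\to0$. In the same way, $\mathbb P(S_k\le t)\sim\binom nk\mathbb P(\chi_k^2\le t)$. The limit thus equals

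$$\Big(\frac2k\Big)^{L/2}\frac{\Gamma(k/2+1)}{\Gamma((k-L)/2+1)} .$$

Finally, $(\log\Gamma)'(u+1)\ge\log u$, and the mean of $\log u$ on $[(k-L)/2,k/2]$ is at least $\log(k/2)-1$. □

In practice, [1] replaces $\sigma^2$ by the empirical variance $\hat\sigma^2=n^{-1}\sum_y(V(y)-\bar V)^2$. This substitution can be justified at the cost of a factor two.

*Proposition 3.3:* Assume that $n\ge2$, that the rows of $A$ sum to one and that $m$ is constant. Then $\hat T_k=\sigma^2T_k/\hat\sigma^2$ satisfies $\mathbb P_m(\hat T_k\le t)\le2F(k,t)$. Hence $2nF$ is an NFA for $(\hat T_k)$.

*Proof —* The variable $\hat T_k$ depends only on the direction of the centered image, so it is independent of $\hat\sigma$. The event $\hat\sigma\le\sigma$ has probability $\mathbb P(\chi^2_{n-1}\le n)\ge1/2$, and on it $T_k\le\hat T_k$. Thus $\frac12\mathbb P_m(\hat T_k\le t)\le\mathbb P_m(T_k\le t)$. □

### C. Comparison with other testing procedures

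For a null mean and rows in general position, $U(k,t)$ is exactly the expected number of subdomains of size $k$ that pass the threshold. If each of them is counted as a separate false alarm, (1) cannot be improved. However, one well fitting subdomain usually yields many others by exchanging pixels. The measure $NFA^*$ counts one false alarm per size. For a detector that returns at most one subdomain of each size, such as that of [1], the guarantee on the output is unchanged.

Tests of the MINPRAN type [7] also avoid enumerating subdomains, by considering a finite list of fits through $L$ points. They do not bound the tail of $T_k$, since the least squares residual may be smaller than the residual of every such fit. A union bound over all these fits also costs $\binom nL$, whereas the factor $K^L$ in (3) does not depend on $n$.

The exponent in (3) is, up to sign, scale and an additive constant, the optimal truncated quadratic (MSAC) score of [15]. The proof uses three known ideas: the method of mixtures [16], the Gaussian perturbation of the parameter used in PAC-Bayesian bounds [17], and the exchange argument of Cohen et al. for the leverage scores of a random subsample [18, Theorem 1]. They are linked here by a splitting of $h$ (Lemma A.1), which produces the subsample without altering the factor $M^n$.

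## IV. THEORETICAL PERFORMANCES

### A. Image models

As in [1, Sec. IV], let the noise variance on unchanged pixels be $\gamma\sigma^2$, where $\gamma=1/(1+c^2)\in(0,1)$ and $c$ is the contrast. Let $p\in(0,1)$ be the proportion of unchanged pixels. The value of $\sigma$ is given.

The *deterministic model*, taken from [1], considers one subdomain with $|D|=k\sim pn$ and $\delta(v_D)^2=\gamma k\sigma^2$.

In the *random model*, each pixel is unchanged with probability $p$, independently of the others. An unchanged pixel has the value

$$V(y)=a_y^T\mu+\sigma\sqrt\gamma\,Z_y ,$$

where the $Z_y$ are independent standard normal variables, independent of the set of unchanged pixels. The changed values are arbitrary and may depend on everything else.

### B. Sensitivity to the contrast level

Define $z_p$ by $\mathbb P(|Z|\le z_p)=p$, and put

$$\gamma^\circ(p)=\mathbb E\big[Z^2\,\big|\,|Z|\le z_p\big]=1-2z_p\phi(z_p)/p,$$

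$$I(p,\gamma)=\sup_{\lambda,b>0}\big\{\lambda p(b^2-\gamma)-\log M(\lambda,b)\big\},$$

$$I_U(p,\gamma)=\tfrac p2(\gamma-1-\log\gamma)+p\log p+(1-p)\log(1-p).$$

*Proposition 4.1:* Fix $p,\gamma\in(0,1)$. Let $n\to\infty$ with $k/n\to p$ and $L=o(n)$, along any sequence of matrices $A$.

1) Both $\mathbb P_0(T_k\le\gamma k)$ and $F(k,\gamma k)$ equal $e^{-nI(p,\gamma)+o(n)}$.
2) We have $U(k,\gamma k)=e^{-nI_U(p,\gamma)+o(n)}$ and $I_U(p,\gamma)<I(p,\gamma)$.
3) If $\gamma<\gamma^\circ(p)$, then $I(p,\gamma)>0$, so $NFA^*(D)\to0$ in the deterministic model.
4) If $\gamma>\gamma^\circ(p)$, then $\mathbb P_0(T_k\le\gamma k)\to1$. Every criterion $N$ as in Corollary 3.1 then satisfies $\liminf N(k,\gamma k)\ge1$.

The proof is given in Appendix C.

The condition obtained in [1, Prop. 4.4] is $I_U>0$. For $p=1/2$ it reads approximately $\gamma<0.0235$, or $c>6.44$. The optimal condition is approximately $\gamma<0.1427$, or $c>2.45$. As $p\to0$, the two limits on $\gamma$ are equivalent to $p^2/e^3$ and $\pi p^2/6$. The tolerated noise variance is then multiplied by $\pi e^3/6\approx10.5$.

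### C. Impact of the number of change pixels

In the random model, the detector may retain only the best fitting unchanged pixels. This lowers the threshold to $p=\sqrt\gamma$, which no method can improve.

*Proposition 4.2:* Consider the random model, with any $A$ and $\mu$. Let $0<\eta\le1$ and $R=n\sqrt\gamma\,\eta^{5/2}$.

1) If $p\ge(1+\eta)\sqrt\gamma$, then, whatever the changed values, with probability at least $1-e^{-R/224}$,
$$\min_D NFA^*(D)\le n\Big(\frac{864}{\eta\gamma}\Big)^{L/2}e^{-R/86}.$$
2) Consider any test of level $\varepsilon$ under $H_0(A\mu)$. If $p\le\sqrt\gamma$, there is a law of the changed values for which its power is at most $\varepsilon$. If $p=(1+\eta)\sqrt\gamma\le1/2$, there is one for which its power is at most $\varepsilon+\sqrt{2R}$.

The proof is given in Appendix D. The obstruction for $p\le\sqrt\gamma$ is the familiar non-identifiability of a mixing proportion (see [19]).

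Thus, for fixed $p>\sqrt\gamma=1/\sqrt{1+c^2}$ and $L=o(n)$, the minimal $NFA^*$ tends to zero in probability. For fixed $L$ and $\gamma<1/4$, a margin $\eta$ equal to a large multiple of $(\log n/n)^{2/5}$ is sufficient. A margin $o(n^{-2/5})$ is insufficient for every test.

## V. ALGORITHM AND MULTITEMPORAL CASE

The search algorithm of [1, Sec. V] only uses the monotonicity of the criterion in the residual, for a fixed size. It can therefore be run with $NFA^*$. The thresholds depend on $n$, $L$, $k$ and $\varepsilon$ alone and can be tabulated.

Any pair $(\lambda,b)$ gives an upper bound on (4), and any candidate $\mu$ gives an upper bound on $\delta(v_D)$. Inexact minimization thus preserves the control of false alarms. The same is true of any number of least squares refits.

A series of $d$ dates corresponds to a block diagonal matrix with $nd$ rows and $Ld$ columns, from which the rows of missing data are deleted. Theorem 3.1 applies directly to its spatio-temporal subdomains, provided the dates are independent under the naive model and each is normalized by its given standard deviation.

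## VI. CONCLUSION

Under Gaussian white noise, the probability that some subdomain fits a linear mixture model by chance is comparable, for every design, to the lower tail of a trimmed sum of independent chi-square variables. The comparison gives an explicit NFA that never exceeds that of [1]. When $L=o(n)$, it has the exact exponential rate and attains the optimal thresholds in the two models considered.

The factor $k$ and the numerical constants in (6) are not claimed to be optimal. The results concern the existence of a meaningful subdomain. They do not guarantee that random sampling finds it, or that its complement is exactly the set of changes. The gain on real images remains to be measured.

## APPENDIX A
## PROPOSITION 3.1

Fix $\lambda,b>0$. Put $c_1=5e^{-\kappa/2}$, $c_2=\frac43e^{-\kappa/8}$ and $\theta=1-e^{-3\kappa/4}$. Split $h=h_0+h_1$, where

$$h_1(z)=\theta\,e^{\kappa-\Lambda z^2}.$$

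*Lemma A.1:* The function $h_0$ has the following properties.

a) $h_0(z)\ge h_0(b)>0$ for all $z$.

b) $\mathbb E\,h_0(Z+x)\le\mathbb E\,h_0(Z)$ for all $x$.

c) For $|z|\le b$ and all $u$,
$$\Delta:=\log h_0(z)-\frac{\log h_0(z+u)+\log h_0(z-u)}2\le\frac{h_1(z)}{h_0(z)}\min\{c_1\Lambda u^2,\ c_2\}.$$

*Proof —* Let $\tau=1/(e^\kappa-1)$, so that $\Lambda=\lambda(1+\tau)$, and write $w=\lambda z^2$. The convexity of the exponential and the inequality $\sinh x\ge x$ give

$$\frac{\tau\theta}{1-\theta}\le\frac34,\qquad \theta\ge\frac{3\lambda}{4\Lambda},\qquad \tau\kappa\le e^{-\kappa/2},\qquad \theta\ge\frac34\kappa e^{-3\kappa/8}. \tag{7}$$

*a)* For $|z|\le b$, we have $h_0=e^{\kappa-w}(1-\theta e^{-\tau w})>0$. Its logarithmic derivative in $w$ is at most $-1+\tau\theta/(1-\theta)<0$. For $|z|\ge b$, the function $h_0=1-h_1$ increases with $|z|$.

*b)* Let $\rho(z)=(h(z)-1)e^{\Lambda z^2}$. It vanishes for $|z|\ge b$. For $|z|\le b$ it equals $e^{\kappa+\tau w}-e^{(1+\tau)w}$, whose derivative in $w$ is $(1+\tau)e^{\tau w}(1-e^w)\le0$. Hence $\rho$ is even and nonincreasing in $|z|$.

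Put $\Lambda'=\Lambda/(1+2\Lambda)$ and let $Y\sim\mathcal N(0,1/(1+2\Lambda))$. Completing the square gives

$$\mathbb E\,h_0(Z+x)=1+\frac{e^{-\Lambda'x^2}}{\sqrt{1+2\Lambda}}\Big[\mathbb E\,\rho\Big(Y+\frac{x}{1+2\Lambda}\Big)-\theta e^\kappa\Big].$$

The bracket is largest at $x=0$, because shifting a centered Gaussian decreases the probability of every centered interval (Anderson's inequality [20]). It is therefore enough to show that $\mathbb E\rho(Y)\ge\theta e^\kappa$.

Raising the variance of $Y$ to $1/(2\Lambda)$ can only decrease $\mathbb E\rho(Y)$. An integration by parts then yields

$$\mathbb E\rho(Y)\ge\sqrt{\frac\Lambda\pi}\int_{-b}^b(h(z)-1)\,dz=\frac{e^\kappa J(\kappa)}{\sqrt{1-e^{-\kappa}}},\qquad J(\kappa)=\frac2{\sqrt\pi}\int_0^\kappa\sqrt w\,e^{-w}dw .$$

Alzer's inequality [21] states that, for $a>1$ and $x>0$,

$$\frac1{\Gamma(a)}\int_0^xw^{a-1}e^{-w}dw\ \ge\ (1-e^{-d_ax})^a,\qquad d_a=\Gamma(1+a)^{-1/a}.$$

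Take $a=3/2$ and $d=d_{3/2}$, so that $d^{3/2}=4/(3\sqrt\pi)>3/4$. The function $x\mapsto\log(1-\exp(-e^x))$ is concave, and $\log(d\kappa)=\frac23\log(d^{3/2}\kappa)+\frac13\log\kappa$. Therefore

$$J(\kappa)\ge(1-e^{-d\kappa})^{3/2}\ge\big(1-e^{-d^{3/2}\kappa}\big)\sqrt{1-e^{-\kappa}}\ge\theta\sqrt{1-e^{-\kappa}},$$

which proves b).

*c)* Here $0\le w\le\kappa$ and $h_0(z)/h_1(z)=(e^{\tau w}-\theta)/\theta$.

By a), $\Delta\le\log(h_0(z)/h_0(b))\le\kappa-w$. Since $\tau\kappa\le1$, we have $(\kappa-w)e^{\tau w}\le\kappa$. Together with $e^{\tau w}-1\le\tau we^{\tau w}$ and (7), this gives

$$(\kappa-w)(e^{\tau w}-\theta)\le w\,\tau\kappa+(\kappa-w)e^{-3\kappa/4}\le\kappa e^{-\kappa/2}\le c_2\theta .$$

This is the bound involving $c_2$.

For the other bound, let

$$f(x)=-\log\big(1-\theta e^{-\tau\lambda x^2}\big)=\sum_{i\ge1}\frac{\theta^i}{i}e^{-i\tau\lambda x^2}.$$

Then $\log h_0(x)\ge\kappa-\lambda x^2-f(x)$ for all $x$, with equality at $x=z$. The second derivative of $e^{-\alpha x^2}$ is at most $4e^{-3/2}\alpha$, so (7) gives $f''\le3e^{-3/2}\lambda$. Hence

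$$\Delta\le\big(1+\tfrac32e^{-3/2}\big)\lambda u^2\le1.35\,\lambda u^2 .$$

Moreover $e^{\tau w}-\theta\le(e-1)\tau\kappa+e^{-3\kappa/4}\le e^{1-\kappa/2}$, and $\lambda/\theta\le\frac43\Lambda$. Since $1.35\cdot\frac43\,e<5$, the bound involving $c_1$ follows. □

*Proof of Proposition 3.1 —* By scaling, assume $\sigma=1$. Put $r_y(\mu)=v(y)-a_y^T\mu$. Exchanging the maxima over $D$ and $\mu$ shows that the variable in (3) is $\sup_\mu\prod_yh(r_y(\mu))$, evaluated at $v=V$.

Fix $\zeta>0$. For $B\subset\mathcal D$, let $G_B=\zeta I_L+\sum_{y\in B}a_ya_y^T$, and define

$$\mathcal E(v)=\Big(\frac\Lambda\pi\Big)^{L/2}\sum_{B\subset\mathcal D}\sqrt{\det G_B}\int_{\mathbb R^L}e^{-\Lambda\zeta|\mu|^2}\prod_{y\in B}h_1(r_y(\mu))\prod_{y\notin B}h_0(r_y(\mu))\,d\mu .$$

We bound the expectation of $\mathcal E$ from above, and then $\mathcal E$ itself from below.

*Step 1: the expectation.* Let $M_i=\mathbb E\,h_i(Z)$, so that $M_0+M_1=M$. We have $\mathbb E\,h_1(Z+x)=M_1e^{-\Lambda'x^2}$. By independence, Lemma A.1 b) and $\Lambda'\le\Lambda$, the expectation of the integral indexed by $B$ is at most

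$$M_1^{|B|}M_0^{n-|B|}\int\exp\Big\{-\Lambda'\Big(\zeta|\mu|^2+\sum_{y\in B}(m(y)-a_y^T\mu)^2\Big)\Big\}d\mu .$$

This Gaussian integral is at most $(\pi/\Lambda')^{L/2}(\det G_B)^{-1/2}$. Summing over $B$ gives

$$\mathbb E_m\,\mathcal E(V)\le(1+2\Lambda)^{L/2}M^n. \tag{8}$$

*Step 2: a random subsample.* Fix $v$ and $\mu_0$. Let $z_y=r_y(\mu_0)$, $D=\{y:|z_y|\le b\}$ and

$$H=\prod_{y\in\mathcal D}h(z_y)=\prod_{y\in D}h(z_y).$$

In $\mathcal E(v)$, use $\det G_B\ge\det G_{B\cap D}$ and sum over $B\setminus D$. This produces the factor $\prod_{y\notin D}h(r_y)\ge1$. Hence $\mathcal E(v)$ is at least the same expression with $\mathcal D$ replaced by $D$.

Draw $B\subset D$ by including each $y$ independently with probability $\theta_y=h_1(z_y)/h(z_y)\in(0,1)$. Let $s=1/(1+c_1)$ and, given $B$, draw $W\sim\mathcal N(0,\frac{s}{2\Lambda}G_B^{-1})$. Substituting $\mu=\mu_0+W$, the lower bound becomes

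$$\mathcal E(v)\ge Hs^{L/2}\,\mathbb E\Big[e^{\frac\Lambda sW^TG_BW-\Lambda\zeta|\mu_0+W|^2}\prod_{y\in B}\frac{h_1(z_y-a_y^TW)}{h_1(z_y)}\prod_{y\in D\setminus B}\frac{h_0(z_y-a_y^TW)}{h_0(z_y)}\Big].$$

Apply Jensen's inequality to the logarithm. The terms linear in $W$ have mean zero, and $\mathbb E[\Lambda W^TG_BW]=sL/2$. Thus

$$\log\frac{\mathcal E(v)}H\ge\frac L2(\log s+1-s)-\Lambda\zeta|\mu_0|^2-Q, \tag{9}$$

where

$$Q=\mathbb E\sum_{y\in D\setminus B}\log\frac{h_0(z_y)}{h_0(z_y-a_y^TW)} .$$

*Step 3: the exchange argument.* For $y\notin B$, put $\ell_y=a_y^TG_B^{-1}a_y$. Given $B$, the vector $W$ is symmetric and $\mathbb E[\Lambda(a_y^TW)^2\mid B]=s\ell_y/2$. Lemma A.1 c) gives

$$Q\le\mathbb E\sum_{y\in D\setminus B}\frac{\theta_y}{1-\theta_y}\min\Big\{\frac{c_1s\ell_y}2,c_2\Big\}\le\Big(\frac{c_1s}2+c_2\Big)\,\mathbb E\sum_{y\in D\setminus B}\frac{\theta_y}{1-\theta_y}\,\frac{\ell_y}{1+\ell_y}.$$

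The second inequality bounds the minimum by the average with weights $1/(1+\ell_y)$ and $\ell_y/(1+\ell_y)$.

By the Sherman–Morrison formula, $\ell_y/(1+\ell_y)=a_y^TG_{B\cup\{y\}}^{-1}a_y$. Multiplying the probability of $B$ by $\theta_y/(1-\theta_y)$ gives the probability of $B\cup\{y\}$. The last expectation therefore equals

$$\mathbb E\sum_{y\in B}a_y^TG_B^{-1}a_y=\mathbb E\operatorname{tr}\big(I_L-\zeta G_B^{-1}\big)\le L .$$

*Step 4: conclusion.* Since $s(1+c_1)=1$, inequality (9) now gives, for every $\mu_0$,

$$e^{-\Lambda\zeta|\mu_0|^2}\prod_yh(r_y(\mu_0))\le\big(e^{c_2}\sqrt{1+c_1}\big)^L\,\mathcal E(v).$$

Take the supremum over $\mu_0$, then the expectation, and use (8). Letting $\zeta\downarrow0$ yields (3) by monotone convergence. □

## APPENDIX B
## THEOREM 3.1

We prove the last inequality of (6) by the classical exponential change of measure. Let $1\le k<n$, $p=k/n$ and $t=\gamma k$. The function $\gamma^\circ$ is defined in Section IV-B.

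*Lemma B.1:* There is a universal constant $C$ with the following properties. If $\gamma\ge\gamma^\circ(p)$, then $1\le Ck\,\mathbb P(S_k\le t)$. If $0<\gamma<\gamma^\circ(p)$, there exist $\lambda,b>0$ such that

$$1+2\lambda+2b^{-2}\le\frac5{3\gamma}\qquad\text{and}\qquad M^ne^{\lambda(t-kb^2)}\le Ck\,\mathbb P(S_k\le t).$$

The theorem follows. In the first case we use $F\le1$. In the second, (2) gives $K^2\le144/\gamma$.

*Proof —* By monotonicity, we may assume $\gamma\le\gamma^\circ(p)$.

*Choice of the parameters.* For $\lambda\ge0$ and $b>0$, let $\nu$ be the law with density $h\phi/M$. The odds of $[-b,b]$ under $\nu$ are

$$\frac1{2\Phi(-b)}\int_{-b}^be^{\lambda(b^2-z^2)}\phi(z)\,dz .$$

They are continuous in $(\lambda,b)$ and increase strictly from $0$ to $\infty$ with $b$. Hence there is a continuous function $b(\lambda)$ such that $\nu([-b,b])=p$.

Let $Y$ have the law $\nu$ conditioned on $[-b(\lambda),b(\lambda)]$. This is a truncated $\mathcal N(0,1/(1+2\lambda))$ law, so

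$$\mathbb EY^2\le\min\Big\{\frac1{1+2\lambda},\frac{b^2}3\Big\}. \tag{10}$$

The moment $\mathbb EY^2$ is continuous in $\lambda$, equals $\gamma^\circ(p)$ at $\lambda=0$, and tends to zero. Choose $\lambda$ such that $\mathbb EY^2=\gamma$, taking $\lambda=0$ if $\gamma=\gamma^\circ(p)$. Then (10) gives $1+2\lambda+2b^{-2}\le5/(3\gamma)$ and $\lambda\gamma\le1/2$.

*A local estimate.* The law of $Y/\sqrt\gamma$ depends only on $b\sqrt{1+2\lambda}$. Its moments are continuous in this parameter, and converge to those of a uniform law at $0$ and of a normal law at $\infty$. So the variance $\varsigma^2$ of $Y^2/\gamma$ lies between two positive universal constants, and its third moment is universally bounded.

Let $X$ be the sum of $k$ independent copies of $Y^2$. The Berry–Esseen theorem gives a universal $C_0$ such that, for all $x>0$,

$$\mathbb P(|X-t|\le x\varsigma\gamma)\ge2\Phi(x/\sqrt k)-1-C_0/\sqrt k .$$

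Take $x=(C_0+1)/(2\phi(1))$. If $k\ge x^2$, the right side is at least $1/\sqrt k$. If $k<x^2$, Chebyshev's inequality gives $\mathbb P(|X-t|\le2x\varsigma\gamma)\ge3/4$. In both cases, for a universal $C_1$,

$$\mathbb P(|X-t|\le C_1\gamma)\ge\frac3{4\sqrt k}.$$

*Change of measure.* Let $\Omega\subset\mathbb R^n$ be the event that exactly $k$ coordinates lie in $[-b,b]$ and that the sum $X$ of their squares satisfies $|X-t|\le C_1\gamma$. By Stirling's formula, a binomial variable with parameters $(n,k/n)$ equals $k$ with probability at least a universal multiple of $1/\sqrt k$. Hence $\nu^{\otimes n}(\Omega)\ge c_0/k$, with $c_0>0$ universal.

On $\Omega$, the sum of the $k$ smallest squares is $X$. The standard Gaussian law has there the density $M^ne^{\lambda(X-kb^2)}$ with respect to $\nu^{\otimes n}$. Since $\lambda\gamma\le1/2$,

$$\mathbb P(S_k\le t+C_1\gamma)\ge\frac{c_0}k\,e^{-C_1/2}\,M^ne^{\lambda(t-kb^2)}. \tag{11}$$

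*Return to the level $t$.* We have

$$\mathbb P(S_k\le t)=\binom nk\int_{x\in\mathbb R^k,\ |x|^2\le t}\big(2\Phi(-\|x\|_\infty)\big)^{n-k}\prod_{i=1}^k\phi(x_i)\,dx .$$

The integrand is nonincreasing along rays, so $t^{-k/2}\,\mathbb P(S_k\le t)$ is nonincreasing in $t$. The left side of (11) is thus at most

$$(1+C_1/k)^{k/2}\,\mathbb P(S_k\le t)\le e^{C_1/2}\,\mathbb P(S_k\le t).$$

This proves the lemma with $C=e^{C_1}/c_0$, the case $\lambda=0$ giving the first assertion. □

## APPENDIX C
## PROPOSITION 4.1

*1)* For fixed $(\lambda,b)$ we have $K^L=e^{o(n)}$. Hence $\limsup n^{-1}\log F(k,\gamma k)\le-I(p,\gamma)$.

Letting $\lambda\to0$ shows that $I\ge0$. In both of its cases, Lemma B.1 therefore gives

$$\mathbb P(S_k\le\gamma k)\ge(Ck)^{-1}e^{-nI(k/n,\gamma)} .$$

Since $M\ge\max\{1,e^\kappa/\sqrt{1+2\lambda}\}$, we have $\log M\ge p\kappa-\frac p2\log(1+2\lambda)$, so $I$ is finite. As a supremum of affine functions of $p$, it is convex and thus continuous on $(0,1)$. The first two inequalities of (6) complete the proof.

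*2)* The estimate of $U$ follows from Stirling's formula and Cramér's theorem for chi-square sums. If $I_U<0$, then $I_U<I$ is clear. Otherwise, define $\lambda$ and $\kappa$ by $1+2\lambda=1/\gamma$ and $e^\kappa\sqrt\gamma=p/(1-p)$. A direct computation gives

$$I_U=p\kappa-\lambda p\gamma-\log(1+e^\kappa\sqrt\gamma).$$

Since $I_U\ge0$, we have $\kappa>0$ and may set $b^2=\kappa/\lambda$. The formula for $M$ shows that $M<1+e^\kappa\sqrt\gamma$, whence $I>I_U$.

*3)* Take $b=z_p$. The function $\lambda p(b^2-\gamma)-\log M$ vanishes at $\lambda=0$, where its derivative is $p(\gamma^\circ(p)-\gamma)>0$.

*4)* Choose $b>z_p$ such that $\mathbb E[Z^2\mid|Z|\le b]<\gamma$. By the law of large numbers, with probability tending to one, at least $k$ of $n$ independent normal variables fall in $[-b,b]$ and their mean square is less than $\gamma$. In that case $S_k\le\gamma k$. The last claim follows from the inequality $N(k,t)\ge\mathbb P_0(T_k\le t)$, obtained in the proof of Corollary 3.1. □

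## APPENDIX D
## PROPOSITION 4.2

*1)* Take $\beta=\sqrt\eta/2$, $b=\beta\sqrt\gamma$ and $\lambda=1/(2\gamma)$. Then $\kappa=\eta/8$, and (2) gives $K^2\le864/(\eta\gamma)$. Put $N_0=\frac43\phi(0)nb$, so that $\eta^2N_0\ge R/4$.

By convexity, $h(z)-1\le(e^\kappa-1)(1-z^2/b^2)_+$. Hence

$$n\log M\le(e^\kappa-1)N_0\le\kappa(1+\eta/8)N_0 .$$

Let $X_y=(1-Z_y^2/\beta^2)_+$ if $y$ is unchanged, and $X_y=0$ otherwise. These variables are independent and lie in $[0,1]$. Moreover,

$$\mathbb E\sum_yX_y\ge\tfrac43\,np\beta\phi(\beta)\ge(1+\eta)e^{-\eta/8}N_0\ge(1+3\eta/4)N_0 .$$

By the Chernoff bound, $\sum_yX_y\ge(1+\eta/2)N_0$ outside an event of probability at most

$$\exp\Big(-\frac{(\eta N_0/4)^2}{2(1+3\eta/4)N_0}\Big)\le e^{-\eta^2N_0/56}\le e^{-R/224}.$$

Let $D$ be the set of unchanged pixels with $|Z_y|\le\beta$. Using the true vector $\mu$ as a candidate gives

$$\lambda\big(b^2|D|-\delta(V_D)^2/\sigma^2\big)\ge\kappa\sum_yX_y .$$

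Outside the exceptional event, $D$ is nonempty and

$$NFA^*(D)\le nK^Le^{-3\eta^2N_0/64}\le nK^Le^{-R/86}.$$

*2)* Let

$$g(z)=\frac p{\sqrt\gamma}\exp\Big(-\frac{1-\gamma}{2\gamma}z^2\Big),\qquad \omega=\mathbb E\,(g(Z)-1)_+ .$$

Thus $g\phi$ is $p$ times the $\mathcal N(0,\gamma)$ density, and $\mathbb E(1-g(Z))_+=1-p+\omega$.

On changed pixels, draw $(V(y)-a_y^T\mu)/\sigma$ independently with density $(1-g)_+\phi/(1-p+\omega)$. The $n$ normalized residuals are then independent, with density $(1+\xi)\phi$, where

$$\xi=(g-1)_+-\frac{\omega}{1-p+\omega}(1-g)_+ .$$

If $p\le\sqrt\gamma$, then $\xi=0$. The image follows $H_0(A\mu)$ exactly, and the power is at most $\varepsilon$.

If $p=(1+\eta)\sqrt\gamma\le1/2$, then $\gamma\le1/4$. The function $(g-1)_+$ is at most $\eta$ and vanishes outside $\{z^2\le\frac83\gamma\eta\}$. This set has Gaussian measure at most $\frac43\sqrt{\gamma\eta}$. Consequently,

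$$\mathbb E\,\xi(Z)^2\le\mathbb E(g(Z)-1)_+^2+2\omega^2\le3\,\mathbb E(g(Z)-1)_+^2\le4\sqrt\gamma\,\eta^{5/2}.$$

The Kullback–Leibler divergence of the law of the image from $H_0(A\mu)$ is at most $n\,\mathbb E\xi(Z)^2\le4R$. By Pinsker's inequality, the total variation distance is at most $\sqrt{2R}$. □

## REFERENCES

[1] A. Robin, L. Moisan, and S. Le Hégarat-Mascle, "An a-contrario approach for sub-pixel change detection in satellite imagery," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, no. 11, pp. 1977–1993, 2010.

[2] A. Desolneux, L. Moisan, and J.-M. Morel, "Meaningful alignments," *Int. J. Comput. Vision*, vol. 40, no. 1, pp. 7–23, 2000.

[3] B. Grosjean and L. Moisan, "A-contrario detectability of spots in textured backgrounds," *J. Math. Imaging Vision*, vol. 33, no. 3, pp. 313–337, 2009.

[4] L. Moisan and B. Stival, "A probabilistic criterion to detect rigid point matches between two images and estimate the fundamental matrix," *Int. J. Comput. Vision*, vol. 57, no. 3, pp. 201–218, 2004.

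[5] L. Moisan, P. Moulon, and P. Monasse, "Automatic homographic registration of a pair of images, with a contrario elimination of outliers," *Image Processing On Line*, 2012.

[6] M. Fischler and R. Bolles, "Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography," *Comm. ACM*, vol. 24, no. 6, 1981.

[7] C. V. Stewart, "MINPRAN: a new robust estimator for computer vision," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 17, no. 10, pp. 925–938, 1995.

[8] A. Cohen and C. Zach, "The likelihood-ratio test and efficient robust estimation," in *Proc. ICCV*, 2015.

[9] J. Pritts, F. Seegräber, and K. Köser, "RANSAC scoring done right," arXiv:2606.27385, 2026.

[10] L. H. Phong, H. N. Luat, and V. N. L. Duy, "Controllable RANSAC-based anomaly detection via hypothesis testing," arXiv:2410.15133, 2024.

[11] P. J. Rousseeuw, "Least median of squares regression," *J. Amer. Statist. Assoc.*, vol. 79, pp. 871–880, 1984.

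[12] Y. Zuo, "Large sample behavior of the least trimmed squares estimator," arXiv:2210.06460, 2022.

[13] N. Gribkova, "Cramér type large deviations for trimmed L-statistics," arXiv:1507.02403, 2015.

[14] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[15] P. H. S. Torr and A. Zisserman, "MLESAC: a new robust estimator with application to estimating image geometry," *Comput. Vision Image Understanding*, vol. 78, no. 1, pp. 138–156, 2000.

[16] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, pp. 1397–1409, 1970.

[17] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *Ann. Statist.*, vol. 39, no. 5, pp. 2766–2794, 2011.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015; arXiv:1408.5099.

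[19] C. Genovese and L. Wasserman, "A stochastic process approach to false discovery control," *Ann. Statist.*, vol. 32, no. 3, pp. 1035–1061, 2004.

[20] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[21] H. Alzer, "On some inequalities for the incomplete gamma function," *Math. Comp.*, vol. 66, pp. 771–778, 1997.
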